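# Superlinear Convergence of Trace Ratio Metric Learning from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The 2D and kernel algorithms of *Robust Semi-Supervised Metric Learning Meets with High Dimensionality* maximize a trace ratio by repeated eigendecomposition. The main theorem of that paper states that their objective values converge superlinearly. We prove it by using one scalar inequality twice, the second time with the iterates themselves as comparison points. The argument needs no eigengap, limit point, derivative or monotonicity of the denominators. A separate short calculation gives a global quadratic bound, also without an eigengap, which implies the explicit rate of that paper with a smaller constant.

## 1 Introduction

Metric learning from pairwise constraints seeks a projection that spreads cannot-link pairs and contracts must-link pairs. With an orthonormal projection, this leads to the trace ratio problem (Xiang et al., 2008; Ngo et al., 2012). Anonymous (n.d.), hereafter *the source paper*, solves it for matrix data in its Algorithm 3 and for kernel features in its Algorithm 5. Its Theorem 6.1 asserts that both converge superlinearly. The proof imports a linear rate, bounds the distance to the optimal subspace using an eigengap, and converts that distance into an estimate for the denominator.

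Our aim is a simpler proof. The shortest earlier argument we know is the classical one for fractional programs (Schaible, 1976). It too must show that the denominators of the iterates approach the denominator of a maximizer. We show that this step can be omitted.

Section 2 sets up the iteration and reviews earlier proofs. Sections 3 and 4 identify the two algorithms with this iteration. Section 5 contains the convergence proofs, and Section 6 gives an example with zero eigengap. Our contributions are:

- A proof of the superlinear convergence theorem in a few lines, which also yields the linear rate that the source paper cites.
- An explicit quadratic bound, valid at every iteration and for all eigenvalue multiplicities. It is not needed for the main theorem.

## 2 Related Work

### 2.1 The Trace Ratio Objective

Let $\mathbf S_b,\mathbf S_w\succeq0$ be $p\times p$ matrices and let $1\le r\le p$. On $\mathcal C=\{\mathbf W\in\mathbb R^{p\times r}:\mathbf W^T\mathbf W=\mathbf I\}$, put

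$$f(\mathbf W)=\operatorname{tr}(\mathbf W^T\mathbf S_b\mathbf W),\qquad g(\mathbf W)=\operatorname{tr}(\mathbf W^T\mathbf S_w\mathbf W),\qquad F=f/g,\qquad F^*=\sup_{\mathcal C}F.$$

A *leading frame* of a symmetric matrix $\mathbf A$ is any matrix of orthonormal eigenvectors for its $r$ largest eigenvalues. By Fan (1949), every leading frame maximizes $\operatorname{tr}(\mathbf W^T\mathbf A\mathbf W)$ over $\mathcal C$.

As in Eq. (5) of the source paper, we assume $g>0$ on $\mathcal C$. Remark 5.4 relaxes this assumption. Let $m$ and $M$ be the sums of the $r$ smallest and the $r$ largest eigenvalues of $\mathbf S_w$. Then

$$0<m\le g\le M,\qquad F^*<\infty. \tag{1}$$

### 2.2 The Optimization Framework

Starting from any $\mathbf W^0\in\mathcal C$, the iteration of Dinkelbach (1967) chooses

$$\mathbf W^{k+1}\in\arg\max_{\mathbf W\in\mathcal C}\ \big[f(\mathbf W)-F_k\,g(\mathbf W)\big],\qquad F_k=F(\mathbf W^k). \tag{2}$$

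Ties may be broken arbitrarily. We write $g_k=g(\mathbf W^k)$ and $e_k=F^*-F_k\ge0$. Convergence is *superlinear* if $e_k=0$ for some $k$, or else $e_{k+1}/e_k\to0$.

### 2.3 Connection with Earlier Proofs

The classical argument, going back to Schaible (1976), has three steps.

1. Compare $\mathbf W^{k+1}$ with a maximizer $\mathbf W^*$ to obtain $e_{k+1}\le(1-g(\mathbf W^*)/g_{k+1})e_k$, and hence convergence.
2. Compare consecutive subproblems to show that the denominators are nonincreasing.
3. Extract a convergent subsequence of iterates, and use continuity to show that its limit is a maximizer with $g(\mathbf W^*)=\lim g_k$.

One can also view (2) as Newton's method for a convex function and carry out the last two steps with subgradients (Aravkin et al., 2019). We keep the comparison in step 1, which is Schaible's idea and also appears as Eq. (58) of the source paper. Our change is the choice of comparison points, and it removes steps 2 and 3.

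For trace ratios, Zhang et al. (2010) prove global linear convergence and, with an eigengap, local quadratic convergence. Zhang et al. (2013) prove superlinear convergence without the gap, and Beck & Sharon (2022) give a superlinear rate estimate. Local quadratic convergence without a gap can be deduced from the strong semismoothness of eigenvalues (Sun & Sun, 2002) and nonsmooth Newton theory (Qi & Sun, 1993). Our quadratic bound is global, has an explicit constant, and uses neither theory.

## 3 2D Metric Learning

Let $\mathbf D_1,\dots,\mathbf D_d$ and $\mathbf S_1,\dots,\mathbf S_s$ be the matrix differences of the cannot-link and must-link pairs. Algorithm 3 of the source paper forms

$$\mathbf S_b=\sum_i\mathbf D_i\mathbf D_i^T,\qquad \mathbf S_w=\sum_i\mathbf S_i\mathbf S_i^T.$$

Its update, as specified after Eq. (31) there, takes $\mathbf W^{k+1}$ to be a leading frame of $\mathbf S_b-F_k\mathbf S_w$. It therefore satisfies (2).

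## 4 Kernel Metric Learning

Algorithm 5 of the source paper works in the span of the feature vectors $\Phi(\mathbf D_i)$ and $\Phi(\mathbf S_i)$. This span has finite dimension $p$, even if the feature space does not. In an orthonormal basis of the span, $\Psi=[\Phi(\mathbf D),\Phi(\mathbf S)]$ is a $p\times(d+s)$ matrix of full row rank. Put

$$\mathbf K=\Psi^T\Psi,\qquad \mathbf S_b=\Phi(\mathbf D)\Phi(\mathbf D)^T,\qquad \mathbf S_w=\Phi(\mathbf S)\Phi(\mathbf S)^T.$$

At the current ratio $t$, the algorithm solves its Eq. (41), which reads

$$\Psi^T(\mathbf S_b-t\mathbf S_w)\Psi\alpha=\theta\,\Psi^T\Psi\alpha.$$

Since $\Psi^T$ is injective and $\Psi$ is surjective, this is the ordinary eigenproblem of $\mathbf S_b-t\mathbf S_w$ for the vector $\Psi\alpha$. Collect the $r$ leading solutions in $\mathbf G$, normalized by the orthonormality constraint $\mathbf G^T\mathbf K\mathbf G=\mathbf I$. Then $\Psi\mathbf G$ is a leading frame, and the next ratio, given by its Eq. (43), is $F(\Psi\mathbf G)$. Thus the algorithm satisfies (2), with the first computed frame as $\mathbf W^0$.

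## 5 Convergence Analysis

### 5.1 Superlinear Convergence

**Theorem 5.1.** *Every sequence satisfying (2) converges superlinearly in objective value, and $e_{k+1}\le(1-m/M)e_k$ for all $k$. In particular, this holds for Algorithms 3 and 5 of the source paper.*

*Proof.* Take any sequence $\mathbf U^j\in\mathcal C$ with $F(\mathbf U^j)\to F^*$. Since $f-F_kg=g\cdot(F-F_k)$, the update (2) gives

$$g(\mathbf U^j)\big(F(\mathbf U^j)-F_k\big)\le g_{k+1}(e_k-e_{k+1}).$$

Taking the upper limit in $j$, with $k$ fixed, and rearranging,

$$e_{k+1}\le\Big(1-\frac{\limsup_j g(\mathbf U^j)}{g_{k+1}}\Big)e_k. \tag{3}$$

The factor in parentheses is at most $1-m/M$, so $F(\mathbf W^j)\to F^*$. We may therefore take $\mathbf U^j=\mathbf W^j$ in (3). The upper limit of the factor as $k\to\infty$ is then

$$1-\frac{\limsup_j g_j}{\limsup_k g_{k+1}}=0.\qquad\square$$

This completes the proof of Theorem 6.1 of the source paper. Only (1) and (2) were used, so the argument applies to any functions satisfying (1) on any set $\mathcal C$.

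### 5.2 An Explicit Rate

The proof in the source paper also produces numerical bounds, its Eqs. (59)–(60), when there is an eigengap. We now recover these from a stronger estimate.

Assume that $F$ is not constant. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\mathbf C=\mathbf S_b-F^*\mathbf S_w$. Then $\sum_{j\le r}\lambda_j=\max_{\mathcal C}(f-F^*g)=0$. Nonconstancy forces $r<p$ and $\lambda_1>\lambda_p$, so we can define

$$\delta=\min\{\lambda_i-\lambda_j:\ i\le r<j,\ \lambda_i\ne\lambda_j\}>0,\qquad \beta=\|\mathbf S_w\|_2,\qquad L=\frac{2r\beta^2}{m\delta}.$$

Whenever the eigengap $\lambda_r-\lambda_{r+1}$ is positive, it equals $\delta$.

We use Weyl's inequality: adding a matrix $\mathbf B$ with $0\preceq\mathbf B\preceq\varepsilon\mathbf I$ to a symmetric matrix raises each ordered eigenvalue by an amount in $[0,\varepsilon]$ (Horn & Johnson, 2013, Section 4.3). Using it to work only with unperturbed eigenvalues follows Yu et al. (2015). The splitting (5) below, which we rederive, is Lemma 2.6 of Reiss & Wahl (2020).

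**Theorem 5.2.** *Both algorithms satisfy $e_{k+1}\le Le_k^2$ for every $k\ge0$.*

*Proof.* Let $\mathbf v_j$ be orthonormal eigenvectors of $\mathbf C$ for the $\lambda_j$. Extend the columns of $\mathbf W^{k+1}$ to an orthonormal eigenbasis $\mathbf w_1,\dots,\mathbf w_p$ of $\mathbf S_b-F_k\mathbf S_w=\mathbf C+e_k\mathbf S_w$, with eigenvalues $\mu_1\ge\dots\ge\mu_p$. The two eigenvalue equations give

$$z_{ij}:=(\lambda_i-\lambda_j)\,\mathbf w_i^T\mathbf v_j=\mathbf w_i^T\Big(e_k\mathbf S_w-\sum_l(\mu_l-\lambda_l)\mathbf w_l\mathbf w_l^T\Big)\mathbf v_j. \tag{4}$$

By Weyl's inequality, both matrices inside the parentheses lie between $0$ and $\beta e_k\mathbf I$. Their difference has spectral norm at most $\beta e_k$. Hence every row and every column of $(z_{ij})$ has Euclidean norm at most $\beta e_k$.

The numbers $x_{ij}=(\mathbf w_i^T\mathbf v_j)^2$ have all row and column sums equal to one. Therefore

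$$\begin{aligned}
g_{k+1}e_{k+1}=-\sum_{i\le r}\mathbf w_i^T\mathbf C\mathbf w_i
&=\sum_{j\le r}(\lambda_j-\lambda_r)-\sum_{i\le r}\sum_{j=1}^p x_{ij}(\lambda_j-\lambda_r)\\
&=\sum_{j\le r<i}x_{ij}(\lambda_j-\lambda_r)+\sum_{i\le r<j}x_{ij}(\lambda_r-\lambda_j).
\end{aligned}\tag{5}$$

Each term in the last line is at most $x_{ij}|\lambda_i-\lambda_j|\le z_{ij}^2/\delta$. The first sum involves only $r$ columns of $(z_{ij})$, and the second only $r$ rows. Thus $me_{k+1}\le2r\beta^2e_k^2/\delta$. $\square$

**Corollary 5.3.** *Put $\kappa=M/m$ and $S_0=\sqrt{Le_0}$. Then*

$$e_{k+1}\le S_0\Big(1-\frac1\kappa\Big)^{(k+1)/2}e_k\quad(k\ge0),\qquad e_k\le S_0^k\Big(1-\frac1\kappa\Big)^{k(k+1)/4}e_0\quad(k\ge1).$$

*Proof.* Multiply $e_{k+1}\le Le_k^2$ by $e_{k+1}\le(1-1/\kappa)^{k+1}e_0$ and take square roots. This gives the first bound, and iterating it gives the second. $\square$

When the eigengap is positive, Eqs. (59)–(60) of the source paper give these same rates with the larger constant $S=2\sqrt\kappa\,S_0$.

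**Remark 5.4.** Superlinear convergence persists when $m=0$, provided the errors are defined: $g(\mathbf W^0)>0$ and $F^*:=\sup_{g>0}F<\infty$.

Indeed, a frame inside $\ker\mathbf S_w$ can be tilted slightly out of it, so $f\le F^*g$ holds on all of $\mathcal C$ by continuity. Every unit vector of $\ker\mathbf S_w$ belongs to such a frame, whence $\ker\mathbf S_w\subseteq\ker\mathbf S_b$. For $t<F^*$, the top eigenvalue of $\mathbf S_b-t\mathbf S_w$ is positive, so its eigenvectors are orthogonal to $\ker\mathbf S_w$. Every leading frame therefore has $g\ge\sigma$ and $F>t$, where $\sigma$ is the least positive eigenvalue of $\mathbf S_w$. So $F$ has the same supremum on $\{g\ge\sigma\}$, and a run that never reaches $F^*$ stays in this set from $\mathbf W^1$ on. Theorem 5.1 applies there.

## 6 Toy Example

Take $r=1$ and

$$\mathbf S_w=\begin{pmatrix}2&1&0\\1&2&0\\0&0&1\end{pmatrix},\qquad \mathbf S_b=\begin{pmatrix}2&1&0\\1&1&0\\0&0&1\end{pmatrix}.$$

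Here $F^*=1$ and $\mathbf C=\operatorname{diag}(0,-1,0)$. The eigengap is zero, so the constant $S$ of the source paper is undefined, while $\delta=1$.

If $e_k>0$, the leading eigenvector of $\mathbf C+e_k\mathbf S_w$ is $\pm(\cos\theta,\sin\theta,0)^T$, where $\tan2\theta=2e_k$ and $0<\theta<\pi/4$. Hence

$$e_{k+1}=\frac{\sin^2\theta}{2+\sin2\theta}>0.$$

From any nonoptimal start, $e_{k+1}/e_k^2\to1/2$. The exponent in Theorem 5.2 therefore cannot be increased.

## 7 Conclusion

Once the objective values converge, the iterates form a maximizing sequence and can serve as their own comparison points. This substitution turns the linear estimate into the superlinear one for both 2D and kernel metric learning. Eigenvalue perturbation is needed only for the explicit rate, which is quadratic with or without an eigengap.

## References

Anonymous. Robust semi-supervised metric learning meets with high dimensionality. Manuscript under double-blind review, n.d.

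A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander, and S. Roy. Level-set methods for convex optimization. *Mathematical Programming*, 174:359–390, 2019.

A. Beck and R. Sharon. New results on multi-dimensional linear discriminant analysis. *Operations Research Letters*, 50(1):1–7, 2022.

W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences*, 35(11):652–655, 1949.

R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

T. T. Ngo, M. Bellalij, and Y. Saad. The trace ratio optimization problem. *SIAM Review*, 54(3):545–569, 2012.

L. Qi and J. Sun. A nonsmooth version of Newton's method. *Mathematical Programming*, 58:353–367, 1993.

M. Reiss and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics*, 48(2):1098–1123, 2020. Numbering as in arXiv:1609.03779.

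S. Schaible. Fractional programming. II, On Dinkelbach's algorithm. *Management Science*, 22(8):868–873, 1976.

D. Sun and J. Sun. Strong semismoothness of eigenvalues of symmetric matrices and its application to inverse eigenvalue problems. *SIAM Journal on Numerical Analysis*, 40(6):2352–2367, 2002.

S. Xiang, F. Nie, and C. Zhang. Learning a Mahalanobis distance metric for data clustering and classification. *Pattern Recognition*, 41(12):3600–3612, 2008.

Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2):315–323, 2015.

L.-H. Zhang, L.-Z. Liao, and M. K. Ng. Fast algorithms for the generalized Foley–Sammon discriminant analysis. *SIAM Journal on Matrix Analysis and Applications*, 31(4):1584–1605, 2010.

L.-H. Zhang, L.-Z. Liao, and M. K. Ng. Superlinear convergence of a general algorithm for the generalized Foley–Sammon discriminant analysis. *Journal of Optimization Theory and Applications*, 157(3):853–865, 2013.
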